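# Memoryless Ternary Consensus with Random Link Failures: Exact Average at an Almost Sure Geometric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average consensus when undirected links fail at random, independently and identically over time, and the network is connected only on average. The sensors share a clock and compute with exact real numbers. Each stores only its current state, cannot tell its neighbors apart, and broadcasts one of three symbols per iteration. For this link model, Kar and Moura bounded the probability that a finite-level dithered algorithm ends within $\epsilon$ of the average. We show that time-varying periodic quantizers reach the exact average with probability one. Let $d$ be a known bound on the degrees and $\lambda>0$ a known lower bound on the algebraic connectivity of the mean Laplacian. For data in a known interval, a deterministic algorithm has mean-squared error $\exp(-\Omega(\sqrt{\lambda i/d}))$ at iteration $i$, up to an explicit prefactor. Our main result assumes instead that the network size is known and that the sensors share a random schedule drawn in advance. From every real initial state, the error then decays geometrically almost surely, with asymptotic exponent at least $\lambda/(6400d)$. This is the order guaranteed by standard unquantized consensus. On some networks, no ternary broadcast algorithm has exponent above $(\ln 3)\lambda/d$, even with unlimited memory.

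**Keywords:** Consensus, quantization, random link failures, memoryless algorithms, periodic quantizers, convergence rate

## I. Introduction

This paper asks how well a sensor network can average its data when links fail, messages take three values, and each sensor keeps a single number. We first describe what is known.

**Literature review.** With analog messages, linear iterations converge geometrically to the average on fixed graphs [2] and under random link activation [3]. The rate is governed by the algebraic connectivity. Reference [4] is a recent survey of consensus under communication constraints.

*Quantized consensus without extra memory.* Our starting point is the work of Kar and Moura [1], in which each of $N$ sensors keeps only its state, the Laplacians are i.i.d., and the mean graph is connected. Their QCF algorithm uses a dithered uniform quantizer with step $\Delta$ and $2p+1$ levels, together with square summable weights. The states converge to a common random limit, which in general differs from the average. The main theorem, [1, Theorem 17], bounds from below the probability that this limit is within $\epsilon$ of the average. The bound is less than one for every finite quantizer. For data in $[-b,b]$, it reaches $1-\delta$ only if $p\Delta\ge\sqrt{2N}\,b/\delta$.

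The algorithms of [5], [6], [7] also stop at an error set by the quantizer step. The one in [7] preserves the average by exchanging differences of quantized values. Combined with dither and decaying weights, this device gives the exact average at a sublinear rate; see [8] and its references.

Closest to our method is Moniqua [16], which transmits states modulo a period and needs no extra memory. It relies on an a priori bound on the disagreement at every iteration, derived from a fixed graph or a uniform mixing time. Random outages can be arbitrarily long, so they admit no such bound that tends to zero.

*Quantized consensus with memory.* Dynamic encoders and decoders that track the neighbors' states give geometric convergence on fixed graphs [9], even with three levels [10]. Reference [11] extends finite-level schemes of this kind to link failures of bounded duration. The ternary protocol of [12] works on time-varying graphs without knowledge of the network. It has a polynomial rate and uses separate variables and messages for each neighbor. Erasures are handled by coding in [13], [14], and [15] studies general computation with anonymous one-bit broadcasts. All of these keep information beyond the current state.

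**Contributions of this paper.** We keep the link model and the single state variable of [1], and change the quantizer and the update. Let $\gamma=\lambda/d$, where $d$ and $\lambda$ are known bounds on the degrees and on the mean algebraic connectivity.

1. For data in a known interval, a deterministic ternary algorithm has probability of $\epsilon$-consensus equal to one for every $\epsilon$. It reaches accuracy $\epsilon$ with confidence $1-\delta$ in $O(\gamma^{-1}\ln^2(Nb/(\gamma\delta\epsilon)))$ iterations (Theorem 2).
2. If $N$ is known and the sensors share a random schedule, a ternary algorithm converges from every real initial state to the exact average, with almost sure (a.s.) exponent at least $\gamma/6400$ (Theorem 7). This is the main result.
3. The order $\gamma$ is optimal in the worst case over link laws, even among ternary broadcast algorithms with unlimited memory (Theorem 8).

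To our knowledge, Theorem 7 is the first a.s. geometric rate for a finite-alphabet algorithm without extra memory under outages of unbounded length. Relative to the standard unquantized guarantee, it loses no factor that depends on the network.

The difficulty is that a quantizer that zooms in on a fixed timetable is eventually defeated by a long outage. We avoid this by reading $D$ widely separated blocks of digits of the state as a vector in dimension $D$. Each iteration acts on a random direction of that vector, much as in randomized Kaczmarz iterations [18]. A lost iteration then affects each block only slightly. As $D$ grows, the Gram matrix of the sensors' vectors evolves almost deterministically, and its operator norm is a Lyapunov function. We also borrow the modulo idea from [16], the conservative update from [7], integer gossip from [5], and sinusoidal coupling from [17].

Theorem 7 is asymptotic. Its transient is very long, its constant is not optimized, and we do not claim a geometric mean-square rate. Finite-time guarantees come from Theorem 2.

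**Organization of the paper.** Section II states the problem. Section III treats bounded data. Section IV proves the geometric rate and its optimality, and Section V concludes. The Appendices contain the proofs of the lemmas.

## II. Consensus with Ternary Data: Problem Statement

### A. Preliminaries: Notation and Link Model

There are $N\ge2$ sensors, with state vector $\mathbf x(i)\in\mathbb R^N$ and target $r=\mathbf 1^T\mathbf x(0)/N$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and
$$\operatorname{spr}(\mathbf x)=\max_nx_n-\min_nx_n .$$

**Random link failures.** As in [1], the undirected simple graphs $G(i)$ are i.i.d., and links may be arbitrarily dependent within an iteration. Let $L(i)$ be the Laplacian, $\overline L$ its mean, and $\Omega_n(i)$ the neighborhood of sensor $n$. We assume
$$|\Omega_n(i)|\le d,\qquad \lambda_2(\overline L)\ge\lambda>0,\qquad\text{and put }\gamma=\lambda/d. \tag{1}$$
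One may always take $d=N-1$. For a pair $e=\{n,l\}$, let $p_e$ be the probability that $e$ is a link, and define $\mathbf b_e$ by $\mathbf b_e^T\mathbf v=v_l-v_n$. Then
$$\overline L=\sum_ep_e\mathbf b_e\mathbf b_e^T,\qquad \sum_ep_e\le \frac{Nd}2,\qquad L(i)\preceq2dI,\qquad\gamma\le2 .$$

The unquantized iteration $\mathbf x(i+1)=(I-L(i)/(2d))\mathbf x(i)$ multiplies the mean-squared error by at most $1-\gamma/2$ per step. Thus $\gamma$ is the natural benchmark for the exponent.

### B. Memoryless Ternary Algorithms

At iteration $i$, sensor $n$ broadcasts a symbol $s_n(i)\in\{-1,0,1\}$ and updates its state:
$$s_n(i)=q_i\big(x_n(i),\nu_n(i)\big),\qquad x_n(i+1)=x_n(i)+\alpha(i)\sum_{l\in\Omega_n(i)}\phi_i\big(s_n(i),s_l(i)\big). \tag{2}$$
The dithers $\nu_n(i)$ are private, i.i.d. uniform, and independent of the links. The coupling $\phi_i$ is one of two functions.

- The *guarded* coupling has $\phi(-1,1)=1$ and $\phi(1,-1)=-1$, and is zero otherwise.
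- The *cyclic* coupling is the element of $\{-1,0,1\}$ congruent to $s'-s$ modulo 3. Equivalently, $\phi(s,s')=\frac2{\sqrt3}\sin\frac{2\pi(s'-s)}3$.

Both are antisymmetric, so the average of the states is always $r$.

The *schedule* $\{\alpha(i),q_i,\phi_i\}_{i\ge0}$ is common to all sensors and is fixed before the run. If it is random, it is independent of the data, the links, and the dithers. A *program* is a finite segment of a schedule. Different programs use independent randomness.

Following [1], the *probability of $\epsilon$-consensus* is $\mathbb P[\limsup_i\|\mathbf x(i)-r\mathbf 1\|_\infty<\epsilon]$.

Our quantizer cells are not intervals, for the following reason. Undithered ternary quantizers with interval cells use at most $2i$ thresholds in $i$ iterations. Some open subinterval of $[-b,b]$ of length $2b/(2i+1)$ contains none of them, and data inside it have not moved by time $i$.

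## III. Consensus with Ternary Data: Bounded Initial State

In this section $\mathbf x(0)\in[-b,b]^N$, as for QCF. The algorithm, Ternary Consensus by Sweeps (TCS), depends only on $b,d,\lambda$ and uses no randomness.

### A. TCS Algorithm: Statement

An iteration with *scale* $\sigma$ and *shift* $a\in\{0,\dots,63\}$ uses the guarded coupling and the weight $\eta\sigma$, where $\eta=1/(512d)$. Its quantizer is
$$q(x)=\begin{cases}-1,&(x/\sigma-a)\bmod 64\in[0,2)\ \text{ and }\ x\le b-\sigma,\\ +1,&(x/\sigma-a)\bmod 64\in[3,8)\ \text{ and }\ x\ge-b+\sigma,\\ 0,&\text{otherwise.}\end{cases} \tag{3}$$
A *sweep of depth $J$* visits the scales $2^{-J}b,\dots,b/2,b$ in increasing order and uses all 64 shifts at each. Let $\kappa=\gamma/8192$. TCS runs sweeps $j=1,2,\dots$, where sweep $j$ has depth $\lceil\kappa j\rceil$.

A state can increase only if it is at most $b-\sigma$, and then by at most $d\eta\sigma\le\sigma$. Decreases are symmetric. Hence the states never leave $[-b,b]$, and there is no saturation event.

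### B. TCS Algorithm: Convergence and $\epsilon$-Consensus

Let $V(\mathbf x)=\|\mathbf x-r\mathbf 1\|^2$.

*Lemma 1:* If a sweep of depth $J$ takes $\mathbf x\in[-b,b]^N$ to $\mathbf x'$, then
$$\mathbb E\,V(\mathbf x')\le(1-2\kappa)V(\mathbf x)+\kappa\,\frac{9Nb^2}{\gamma}4^{-J}.$$
Throughout the sweep, every state is within $2\|\mathbf x-r\mathbf 1\|_\infty$ of $r$.

*Proof:* See Appendix I. ∎

*Theorem 2 (TCS: exact consensus):* Under (1), for every $\mathbf x(0)\in[-b,b]^N$ and every $i\ge0$,
$$\mathbb E\,\|\mathbf x(i)-r\mathbf 1\|_\infty^2\le\frac{100Nb^2}{\gamma}\exp\Big(-\frac{\sqrt{\gamma i}}{725}\Big). \tag{4}$$
Consequently $\mathbf x(i)\to r\mathbf 1$ a.s., and the probability of $\epsilon$-consensus is one for every $\epsilon>0$. Moreover, $\mathbb P[\|\mathbf x(i)-r\mathbf 1\|_\infty\ge\epsilon]\le\delta$ whenever
$$i\ge\frac{725^2}{\gamma}\ln^2\frac{100Nb^2}{\gamma\delta\epsilon^2}.$$

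*Proof:* Let $v_j$ be the mean of $V$ after $j$ sweeps, and let $C=9Nb^2/\gamma$. Then $v_0\le C$, and Lemma 1 gives $v_j\le(1-2\kappa)v_{j-1}+\kappa Ce^{-\kappa j}$. Since $(1-2\kappa)e^\kappa\le1-\kappa$, induction gives $v_j\le Ce^{-\kappa j}$.

Suppose exactly $j$ sweeps are complete at time $i$. Then $i\le64(j+1)(\kappa(j+1)+2)$, so $\kappa j\ge\sqrt{\kappa i}/8-1-\kappa$. By Lemma 1, the left side of (4) is at most $4v_j$, and (4) follows. The bound is summable in $i$, which gives a.s. convergence. The last claim is Markov's inequality. ∎

## IV. Consensus with Ternary Data: Geometric Rate from Any Initial State

We now construct Ternary Consensus with Geometric rate (TCG). Its schedule is random and depends on $N,d,\lambda$, but on no bound for the data. In this section and in Appendix III, the terms $O(\cdot)$ and $o(\cdot)$ may depend on $N,d,\lambda$. They do not depend on the state, the link law, or the length scale $\ell$.

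### A. Building Blocks: Balancing One Digit

Given a unit $u>0$, an integer $P\ge2$, and an offset $\xi$, define the *digit* of sensor $n$ as
$$c_n=\lfloor(x_n+\xi)/u\rfloor\bmod P\ \in\{0,\dots,P-1\}.$$

*Lemma 3:* There is a positive integer $A=A(N,\lambda)$ with the following property. For all $u,P,\xi$ and $0<\delta\le1/2$, there is a program $\mathrm{Balance}(u,P,\xi,\delta)$ whose weight is $u$, whose quantizers have period $uP$, and whose length is at most $(P/\delta)^A$ and does not depend on $\xi$. It satisfies:

1. If the initial digits are all equal, no state changes during the program.
2. From any state, with probability at least $1-\delta$, the final digits $\mathbf c'$ satisfy $\operatorname{spr}(\mathbf c')\le1$ and the final state is $\mathbf x+u(\mathbf c'-\mathbf c)$.

*Proof:* See Appendix II. ∎

Let $\mathrm{Settle}(u,P,\delta)$ denote this program with $\xi$ uniform on $[0,uP)$. It removes a bounded lattice disagreement exactly.

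*Corollary 4:* Suppose that
$$\mathbf x=u(N\mathbf k+P\mathbf k')+\mathbf y,\qquad \mathbf k,\mathbf k'\in\mathbb Z^N,\quad \operatorname{spr}(\mathbf k)\le B,\quad \operatorname{spr}(\mathbf y)\le\theta u.$$
With probability at least $1-\delta-\theta-NB/P$, the effect of $\mathrm{Settle}(u,P,\delta)$ is to replace $\mathbf k$ by its average times $\mathbf 1$. On the same event, if $\mathbf k$ is already constant, no state changes during the program.

*Proof:* Move a constant from $\mathbf k$ into $\mathbf y$ so that $\min_nk_n=0$. The variable $U=((\min_ny_n+\xi)/u)\bmod P$ is uniform on $[0,P)$. Except with probability $\theta+NB/P$, its fractional part is below $1-\theta$ and $\lfloor U\rfloor+N\max_nk_n\le P-1$.

The digits are then $\lfloor U\rfloor+Nk_n$, and their average is an integer. On the event in Lemma 3(2), the sum of the digits is preserved, because the sum of the states is. Integers with spread at most one and an integer average are all equal. The last claim is Lemma 3(1). ∎

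### B. Building Blocks: Contracting Many Digit Blocks Together

Let $H$ be the power of two with $160\pi d\le H<320\pi d$. For a length $\ell>0$ and a large power of four $D$, set
$$M=D^{9A},\qquad Q=2^MD^3H,\qquad \rho_j=\ell\,Q^{1-j}\quad(1\le j\le D).$$
A *lift* of $\mathbf x$ is a matrix $Z\in\mathbb R^{N\times D}$ with $\mathbf 1^TZ=0$ and
$$(x_l-x_n)/\rho_j\equiv Z_{lj}-Z_{nj}\pmod 1\qquad\text{for all }n,l,j. \tag{5}$$
Lifts appear only in the analysis. The sensors do not store them.

The program $\mathrm{Contract}(D,\ell)$ has $M$ stages, with gains $f=D,2D,\dots,2^{M-1}D$. Each stage consists of $\lceil3200(\ln4)\sqrt D/\gamma\rceil$ batches of $\sqrt D$ iterations.

For each iteration, the schedule draws a standard Gaussian vector $\mathbf g\in\mathbb R^D$. Rounding each coordinate to the nearest point of $D^{-1}\mathbb Z\cap[-D,D]$ gives $\hat{\mathbf g}$. The frequency and the weight are
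$$\omega=f\sum_{j}\frac{\hat g_j}{\rho_j},\qquad \alpha=\frac1{HDf}\sum_j\hat g_j\rho_j. \tag{6}$$
The coupling is cyclic, and each sensor uses its dither to draw its symbol from the law
$$\mathbb P[s_n=s]=\tfrac13\big(1+\cos2\pi(\omega x_n-s/3)\big),\qquad s\in\{-1,0,1\}. \tag{7}$$
Note that $|\alpha|\le\ell$. Since $f\hat g_j\in\mathbb Z$, the quantizer has period $\ell$.

*Lemma 5:* Suppose $\mathbf x$ has a lift $Z$ with $\|Z\|\le1/(2\pi D)$. With probability $1-O(D^{-2})$, the state $\mathbf x'$ produced by $\mathrm{Contract}(D,\ell)$ has a lift $Z'$ such that
$$\|Z'\|\le\frac{2^{-M}}{2\pi D},\qquad Z'_{n1}-Z_{n1}=\frac{x_n'-x_n}{\ell}\quad\text{for all }n.$$

*Proof:* See Appendix III. ∎

The program $\mathrm{Refine}(D,\ell)$ combines these tools in three steps.

1. For $j=D,\dots,1$, run $\mathrm{Balance}(\rho_j/D^2,\,D^2,\,0,\,D^{-3})$.
2. Run $\mathrm{Contract}(D,\ell)$.
3. For $j=D,\dots,1$, run $\mathrm{Settle}(\rho_j/N,\,ND^5,\,D^{-3})$.

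*Proposition 6:* There is $D_0=D_0(N,d,\lambda)\ge 4$ such that the following holds for $D\ge D_0$. The weights of $\mathrm{Refine}(D,\ell)$ are at most $\ell$ in magnitude, and its length is
$$\big(6400(\ln2)/\gamma+o(1)\big)MD. \tag{8}$$
Put $\ell'=2^{-MD}\ell/N$. From any state $\mathbf x$, with probability $1-O(D^{-2})$, the final state $\mathbf x'$ satisfies both of the following.

1. $\operatorname{spr}(\mathbf x'-\mathbf w')\le\ell'$ for some $\mathbf w'\in(\ell/N)\mathbb Z^N$.
2. If $\operatorname{spr}(\mathbf x-\mathbf w)\le\ell$ for some $\mathbf w\in D^5\ell\,\mathbb Z^N$, then $\operatorname{spr}(\mathbf x'-\mathbf w)\le\ell'$.

*Proof:* The bound on the weights is immediate. Steps 1 and 3 take at most $2D(ND^8)^A=o(MD)$ iterations, and Step 2 has length (8).

*Step 1.* All $D$ programs succeed with probability at least $1-D^{-2}$. Program $j$ brings the fractional parts of the numbers $x_n/\rho_j$ into an interval of length $2D^{-2}$. Later programs in this step leave these fractional parts unchanged, because their weights are multiples of $\rho_j$.

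Centering the fractional parts over $n$ gives a lift with $\|Z\|\le2D^{-2}\sqrt{ND}$, which is at most $1/(2\pi D)$ for large $D$. Each state has moved by at most $\sum_j\rho_j\le2\ell$.

*Step 2.* Assume the conclusion of Lemma 5. Let $\tilde{\mathbf x}$ be the resulting state and $Z'$ its lift. Put $\zeta_{nj}=Z'_{nj}-Z'_{1j}$. Each column of $\zeta$ has spread at most $2^{-M}/D=D^2H/Q$. By (5), the numbers
$$k_{n1}=(\tilde x_n-\tilde x_1)/\ell-\zeta_{n1},\qquad k_{nj}=Q\zeta_{n,j-1}-\zeta_{nj}\quad(j\ge2)$$
are integers. Let $\mathbf k_j$ be the vector with entries $k_{nj}$. Telescoping gives
$$\tilde{\mathbf x}=\sum_{j=1}^D\rho_j\mathbf k_j+\mathbf y,\qquad y_n=\tilde x_1+\rho_D\zeta_{nD}. \tag{9}$$
For $j\ge2$ we have $\operatorname{spr}(\mathbf k_j)\le2D^2H$. For large $D$ we also have
$$\operatorname{spr}(\mathbf y)\le\rho_DD^2H/Q\le\min\{\ell',\,D^{-3}\rho_D/N\}.$$

*Step 3.* Settling program $j$ has period $D^5\rho_j$, which divides $\rho_1,\dots,\rho_{j-1}$. Apply Corollary 4 for $j=D,\dots,2$ in turn, with $\mathbf k=\mathbf k_j$, $B=2D^2H$, and $\theta=D^{-3}$. Each application fails with probability $O(D^{-3})$. Otherwise it turns the term $\rho_j\mathbf k_j$ of (9) into a constant vector, which we absorb in $\mathbf y$.

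The state is then $\ell\mathbf k_1+\mathbf y$. The last program moves states by multiples of $\ell/N$, so claim 1 follows.

For claim 2, note that $D^5\ell$ is a period of every quantizer in Refine. Subtracting $\mathbf w$ therefore changes no symbol, and we may take $\mathbf w=0$. The spread after Step 1 is then at most $5\ell$. The first-column identity in Lemma 5 gives $\operatorname{spr}(\mathbf k_1)\le6$. Hence Corollary 4 applies for $j=1$ as well, and the final spread is $\operatorname{spr}(\mathbf y)\le\ell'$. ∎

### C. TCG Algorithm: Statement

TCG runs refinements at decreasing length scales and inserts rare repairs between them.

**Refinements.** For $t\ge1$, let $D_t$ be the least power of four that is at least $D_0+t$, and let $M_t=D_t^{9A}$. Set
$$\ell_1=1,\qquad \ell_{t+1}=2^{-M_tD_t}\ell_t/N .$$
Refinement $t$ is $\mathrm{Refine}(D_t,\ell_t)$. Denote its length by $T_t$.

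**Repairs.** For $m\ge1$, repair $m$ is $\mathrm{Settle}(u_m,P_m,\delta_m)$. Denote its length by $S_m$. The parameters are defined recursively by
$$u_m=\frac{\ell_m}{N^2},\qquad \delta_m=\frac1{(m+1)^2},\qquad B_m=\frac N{\ell_m}\Big(m+2d\sum_{m'<m}u_{m'}S_{m'}\Big),\qquad P_m=\Big\lceil \frac{NB_m}{\delta_m}\Big\rceil .$$
Repair $m$ runs just before refinement $t_m$. Here $t_1<t_2<\cdots$ are fixed integers so large that
$$t_m\ge m+2,\qquad \ell_{t_m}\le\delta_mu_m,\qquad S_1+\dots+S_m\le t_m. \tag{10}$$

The whole schedule is independent of the states. In particular, no sensor needs to detect that a program has failed.

### D. TCG Algorithm: Convergence Rate

*Theorem 7 (TCG: geometric convergence to the average):* Run TCG with parameters $N,d,\lambda$. For every link law satisfying (1) and every $\mathbf x(0)\in\mathbb R^N$,
$$\mathbb P\Big[\limsup_{i\to\infty}\frac1i\ln\|\mathbf x(i)-r\mathbf 1\|\le-\frac{\lambda}{6400\,d}\Big]=1. \tag{11}$$
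The probability is over the links, the dithers, and the schedule.

*Proof:* Let $\Lambda_t=(\ell_t/N)\mathbb Z^N$. These lattices increase with $t$, and
$$u_m\mathbb Z^N\subset\Lambda_{m+1},\qquad \Lambda_{t-1}\subset D_t^5\ell_t\mathbb Z^N. \tag{12}$$
The second inclusion holds because $D_t^5$ divides $2^{M_{t-1}D_{t-1}}$.

*Only finitely many programs fail.* Say that a refinement fails if a conclusion of Proposition 6 is false. Say that repair $m$ fails if the hypothesis of Corollary 4 holds, with $\mathbf k'=0$, $B=B_m$, and $\theta=\delta_m$, but its conclusion does not. The lattice vectors in these hypotheses are unique up to multiples of $\mathbf 1$, so the events are well defined.

Conditionally on the past, the failure probabilities are $O(t^{-2})$ and at most $3\delta_m$, respectively. By the Borel–Cantelli lemma, there is a.s. an index $t^*$ such that neither refinement $t^*$ nor any later program fails. Fix such a sample path.

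*Earlier failures leave only a lattice error.* By Proposition 6(1), the state after refinement $t^*$ is $\mathbf w^*+\mathbf y$, with $\mathbf w^*\in\Lambda_{t^*}$ and $\operatorname{spr}(\mathbf y)\le\ell_{t^*+1}$. From then on write $\mathbf x=\mathbf w+\mathbf y$, adding the moves made in repairs to $\mathbf w$ and those made in refinements to $\mathbf y$.

At the start of refinement $t>t^*$, we have $\mathbf w\in\Lambda_{t-1}$, by (10) and the first inclusion in (12). The second inclusion and Proposition 6(2) then show, by induction on $t$, that
$$\operatorname{spr}(\mathbf y)\le\ell_t\quad\text{at the start of refinement }t. \tag{13}$$

*A repair removes the lattice error.* Let $m\ge\max\{t^*,\operatorname{spr}(\mathbf w^*)\}$. At the start of repair $m$, we have $\mathbf w\in\Lambda_m=Nu_m\mathbb Z^N$. An earlier repair $m'$ moves each state by at most $du_{m'}S_{m'}$, so $\operatorname{spr}(\mathbf w)\le B_m\ell_m/N$. Also $\operatorname{spr}(\mathbf y)\le\ell_{t_m}\le\delta_mu_m$.

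Thus the hypothesis of Corollary 4 holds for every such $m$. The first of these repairs makes $\mathbf w$ constant, and the later ones change nothing.

*The rate.* Let $t$ be large, and let $i$ be a time in refinement $t$ or in a repair immediately after it. By (13), the bound on the weights, and conservation of the average,
$$\|\mathbf x(i)-r\mathbf 1\|\le\sqrt N\,(1+2dT_t)\,\ell_t .$$
Put $W_t=\sum_{t'\le t}M_{t'}D_{t'}$. Then $\ln\ell_t\le-W_{t-1}\ln2$. By (10), repairs have used at most $t+1$ iterations, so (8) gives
$$i\le\big(6400(\ln2)/\gamma+o(1)\big)W_t.$$
Finally, $M_tD_t$ is of order $t^{9A+1}$. Hence $W_{t-1}/W_t\to1$ and $\ln T_t=o(W_t)$, and (11) follows. ∎

By Fubini's theorem, for a given link law, almost every realization of the schedule achieves (11) for Lebesgue-almost every initial state. For such data, a fixed schedule and private dither suffice.

Since TCG accepts any initial state, it can also be started after TCS has run for a prescribed time. For bounded data, the combined algorithm satisfies (4) up to that time and (11) in the limit.

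### E. TCG Algorithm: Optimality of the Exponent

Consider any algorithm in which each sensor broadcasts one of $K$ symbols per iteration and outputs an estimate $x_n(i)$. The sensors may have unlimited memory, identities, and shared randomness.

*Theorem 8 (Converse):* Let $a$ be the probability that sensor 1 has a neighbor in a given iteration. Fix $x_2(0),\dots,x_N(0)$. For Lebesgue-almost every $x_1(0)$,
$$\liminf_{i\to\infty}\frac1i\ln\|\mathbf x(i)-r\mathbf 1\|\ge-a\ln K\qquad\text{a.s.}$$
For every $N$ and $1\le d<N$, there are link laws with degrees at most $d$ and $0<a\le\lambda_2(\overline L)/d$.

*Proof:* We use the usual cut-set count. Condition on the links and on all other randomness. Let $n_i$ be the number of iterations before $i$ in which sensor 1 has a neighbor, so that $n_i/i\to a$ a.s.

As $x_1(0)$ varies, $x_2(i)$ takes at most $K^{n_i}$ values. The set of $x_1(0)$ for which $|x_2(i)-r|\le e^{-Ri}$ therefore has measure at most $2NK^{n_i}e^{-Ri}$. This is summable when $R>a\ln K$. The Borel–Cantelli lemma and Fubini's theorem give the first claim.

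For the second claim, activate a clique on a uniformly chosen set of $d+1$ sensors with some fixed positive probability, and no link otherwise. Then $p_e=ad/(N-1)$ for every pair, so $\lambda_2(\overline L)=Np_e\ge ad$. ∎

For $K=3$ and $\lambda=\lambda_2(\overline L)$, the best exponent on these networks lies between $\gamma/6400$ and $\gamma\ln3$. On other networks, algorithms with memory may be faster than order $\gamma$.

## V. Conclusion

Under i.i.d. undirected link failures, three symbols and one real state per sensor suffice for exact average consensus with probability one. For bounded data, a deterministic schedule reaches accuracy $\epsilon$ in time polylogarithmic in $1/\epsilon$. With known network size and a shared random schedule, convergence is a.s. geometric from any initial state. The exponent has order $\lambda/d$, which is optimal in the worst case. We leave open whether two symbols suffice, whether one fixed schedule can serve every initial state at this rate, and what the best mean-square rate is.

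## Appendix I: Proof of Lemma 1

Up to the end of scale $\sigma$, each state has moved by at most
$$64\,d\eta\cdot2\sigma=\sigma/4. \tag{14}$$
A *transfer* occurs on a link whose ends send $+1$ and $-1$. The first end gives $\eta\sigma$ to the second. By (3), the giver's current state minus the receiver's lies in $(\sigma,8\sigma)+64\sigma\mathbb Z$.

Fix $e=\{n,l\}$ with $t=x_l-x_n\ge0$ at the start of the sweep. Call a transfer on $e$ *downhill* if $l$ gives and *uphill* if $n$ gives. By (14), a downhill transfer at scale $\sigma$ requires $t>\sigma/2$, and an uphill transfer requires $t>55\sigma$.

In particular, every transfer has scale $\sigma<2\operatorname{spr}(\mathbf x)$. By (14), no state moves by more than $\operatorname{spr}(\mathbf x)/2\le\|\mathbf x-r\mathbf 1\|_\infty$. This proves the second claim.

Let $\boldsymbol\Delta=\mathbf x'-\mathbf x$. Then $V(\mathbf x')-V(\mathbf x)=2\mathbf x^T\boldsymbol\Delta+\|\boldsymbol\Delta\|^2$. By (14), an iteration at scale $\sigma$ increases a sensor's squared displacement by at most $\sigma/2$ times the size of its move. Each transfer therefore contributes at most $\eta\sigma^2$ to $\|\boldsymbol\Delta\|^2$. So $V(\mathbf x')-V(\mathbf x)$ is at most the sum, over all transfers, of the charges
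$$\eta\sigma(\sigma-2t)\le0\quad\text{(downhill)},\qquad \eta\sigma(\sigma+2t)\quad\text{(uphill)}.$$

Let $\sigma_0=2^{-J}b$. If $t<3\sigma_0$, there is no uphill transfer on $e$, and its total charge is nonpositive. Otherwise, since $t\le2b$, the sweep has a scale $\sigma_*$ with $3\sigma_*\le t<6\sigma_*$.

Choose the shift $a$ with $(x_n/\sigma_*-a)\bmod64\in[1/4,5/4)$. At that iteration, (14) places the residue of $n$ in $[0,3/2)$ and the residue of $l$ in $[3,15/2)$. The boundary conditions in (3) hold, because both states lie in $[-b,b]$ and differ by more than $\sigma_*$. This iteration is determined by $\mathbf x$, so with probability $p_e$ it produces a downhill transfer. Its charge is at most $-\frac53\eta\sigma_*t$.

Uphill transfers occur only at scales below $t/55$, hence at dyadic scales $\sigma\le\sigma_*/16$. They require $l$ to send $-1$. By (14), this is possible for at most three shifts per scale, and these shifts are determined by $\mathbf x$. The expected uphill charge is thus at most
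$$3p_e\,\eta\,\frac{\sigma_*}8\Big(2t+\frac t{55}\Big)\le0.76\,p_e\eta\sigma_*t .$$

The expected total charge of $e$ is at most $-0.9\,p_e\eta\sigma_*t\le-p_e\eta t^2/8$. Summing over pairs gives
$$\mathbb E\,V(\mathbf x')\le V(\mathbf x)-\frac\eta8\Big(\mathbf x^T\overline L\mathbf x-9\sigma_0^2\,\frac{Nd}2\Big).$$
The lemma follows from $\mathbf x^T\overline L\mathbf x\ge\lambda V(\mathbf x)$. ∎

## Appendix II: Proof of Lemma 3

The program implements integer gossip [5] by anonymous broadcasts. Set
$$\chi=\frac{\lambda}{N^3P},\qquad K_0=N^2P^2\chi^{-N},\qquad \beta=\frac{\delta^2}{10K_0N^3},\qquad T=\Big\lceil\frac{4K_0}{\delta\beta^2}\Big\rceil .$$
Then $T\le(P/\delta)^A$ for a suitable integer $A=A(N,\lambda)$.

The program has $T$ iterations, with the guarded coupling and weight $u$. For each iteration, the schedule draws a threshold uniformly from $\{1,\dots,P-1\}$. Each sensor uses its dither to *wake* with probability $\beta$. An awake sensor sends $+1$ if its digit is at least the threshold, and $-1$ otherwise. The other sensors send 0. Claim 1 is immediate.

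For claim 2, consider a modified process in which nothing happens when three or more sensors wake. It agrees with the true process except with probability $TN^3\beta^3\le\delta/2$.

Call an iteration a *meeting* if exactly two sensors wake. A transfer in a meeting moves one unit from a larger digit to a smaller one. No digit wraps around, so the identity $\mathbf x'-\mathbf x=u(\mathbf c'-\mathbf c)$ is maintained. The transfer swaps the two digits if they differ by one, and otherwise lowers $\sum_nc_n^2$ by at least two. The spread of the digits never increases.

For a set $S$ of sensors, the sum of $p_e$ over the pairs leaving $S$ is at least $\lambda|S|(N-|S|)/N$. Hence the pairs with $p_e\ge\lambda/N$ form a connected graph. If such a pair has unequal digits, a meeting produces a transfer on it with probability at least $\chi$.

Suppose the spread of the digits is at least two. In this connected graph, take a shortest path from the set of sensors with the largest digit to the set with the smallest. Successive transfers along the path carry the largest digit forward by swaps until it meets a digit smaller by at least two. This happens at the last edge at the latest. So within $N$ meetings, $\sum_nc_n^2$ decreases with conditional probability at least $\chi^N$.

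There can be at most $NP^2$ decreases. The expected number of meetings until the spread is at most one is therefore at most $K_0$. An iteration is a meeting with probability at least $\beta^2/2$, so the expected number of iterations is at most $2K_0/\beta^2$. By Markov's inequality, $T$ iterations suffice except with probability $\delta/2$. ∎

## Appendix III: Proof of Lemma 5

We use three standard inequalities.

- **Bounded differences** [19, Ch. 3]. If changing the $n$th of several independent arguments changes a function by at most $a_n$, then its variance is at most $\frac14\sum_na_n^2$.
- **Gaussian Poincaré inequality** [19, Ch. 3]. If $\mathbf z\sim\mathcal N(0,\Sigma)$ and $\psi$ is smooth with bounded gradient, then $\operatorname{Var}\psi(\mathbf z)\le\|\Sigma\|\,\mathbb E\|\nabla\psi(\mathbf z)\|^2$.
- **Burkholder's inequality** [20]. For martingale differences $X_k$ and $q\ge2$, we have $\|\sum_kX_k\|_{L^q}\le C_q(\sum_k\|X_k\|_{L^q}^2)^{1/2}$.

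Put $h=2\pi/H$ and $\mu=1/(2\sqrt3)$. Then $1/(160d)<h\le1/(80d)$.

**Evolution of the lift.** An iteration adds $\alpha\mathbf F$ to $\mathbf x$, where $F_n=\sum_{l\in\Omega_n}\phi(s_n,s_l)$. Here $\mathbf 1^T\mathbf F=0$ and $|F_n|\le d$.

Let $\tilde g_j=\sum_{j'\ge j}\hat g_{j'}Q^{j-j'}$. The number $Q\hat g_{j'}/(HDf)=(2^MD/f)(D\hat g_{j'})$ is an integer, so (6) gives
$$\alpha/\rho_j\equiv\tilde g_j/(HDf)\pmod1,$$
with equality when $j=1$. Hence $Z+\mathbf F\tilde{\mathbf g}^T/(HDf)$ is a lift of the new state. We always update the lift in this way, which gives the first-column identity of the lemma.

Put $Y=2\pi fZ$ and $\Sigma=YY^T$. The matrix $\Sigma$ is $N\times N$, is positive semidefinite, and satisfies $\Sigma\mathbf 1=0$. In one iteration,
$$\Sigma'-\Sigma=\frac hD\Big(\mathbf F(Y\tilde{\mathbf g})^T+(Y\tilde{\mathbf g})\mathbf F^T\Big)+\frac{h^2}{D^2}\|\tilde{\mathbf g}\|^2\,\mathbf F\mathbf F^T. \tag{15}$$

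**Moments of the update.** Under (7), the means of $\cos(2\pi s_n/3)$ and $\sin(2\pi s_n/3)$ are $\frac12\cos2\pi\omega x_n$ and $\frac12\sin2\pi\omega x_n$. Thus $\phi(s_n,s_l)$ has mean $\mu\sin2\pi\omega(x_l-x_n)$.

By (5) and $f\hat g_j\in\mathbb Z$, this angle equals $\mathbf b_e^TY\hat{\mathbf g}$ modulo $2\pi$. Given the past, the vector $\mathbf g$, and the current graph $G$ with Laplacian $L$, the mean of $\mathbf F$ is therefore $\mathbf m(Y\hat{\mathbf g})$, where
$$\mathbf m(\mathbf z)=-\mu\sum_{e\in G}\mathbf b_e\sin(\mathbf b_e^T\mathbf z).$$
For any vector $\mathbf v$, changing $s_n$ changes $\mathbf v^T\mathbf F$ by at most $2\sum_{e\in G,\,e\ni n}|\mathbf b_e^T\mathbf v|$. By bounded differences and the Cauchy–Schwarz inequality, the conditional covariance satisfies
$$\operatorname{Cov}(\mathbf F)\preceq2dL. \tag{16}$$

Let $\mathbf z=Y\mathbf g$, which has law $\mathcal N(0,\Sigma)$ and is independent of $G$. Gaussian integration by parts gives
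$$h\,\mathbb E[\mathbf m(\mathbf z)\mathbf z^T]=-\Gamma(\Sigma)\Sigma,\qquad \Gamma(\Sigma)=h\mu\sum_ep_e\exp\big(-\tfrac12\mathbf b_e^T\Sigma\mathbf b_e\big)\mathbf b_e\mathbf b_e^T. \tag{17}$$
For fixed $G$, the function $\mathbf v^T\mathbf m(\mathbf z)$ is odd, so it has mean zero. Since $\|L\|\le2d$, its squared gradient is at most $2d\mu^2\,\mathbf v^TL\mathbf v$. The Poincaré inequality yields
$$\mathbb E[\mathbf m(\mathbf z)\mathbf m(\mathbf z)^T]\preceq2d\mu^2\|\Sigma\|\,\overline L. \tag{18}$$

**Drift.** We have $|\hat g_j-g_j|\le1/(2D)+(|g_j|-D)_+$ and $\|\tilde{\mathbf g}-\hat{\mathbf g}\|\le2D^{3/2}/Q$. Hence $\|\hat{\mathbf g}-\mathbf g\|$ and $\|\tilde{\mathbf g}-\mathbf g\|$ tend to zero, and $\|\tilde{\mathbf g}\|^2/D$ tends to one, in every $L^q$.

The vector $\mathbf F$ is bounded, and $\mathbf m$ is bounded and Lipschitz. Uniformly over $\|\Sigma\|\le4$, equations (15)–(18) therefore give
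$$\mathbb E[\Sigma'-\Sigma\mid\text{past}]\preceq\frac1D\big(\Psi(\Sigma)+o(1)I\big), \tag{19}$$
where
$$\Psi(\Sigma)=-\Gamma(\Sigma)\Sigma-\Sigma\,\Gamma(\Sigma)+2dh^2\big(1+\|\Sigma\|/12\big)\overline L .$$
On this set $\Psi$ is Lipschitz. Moreover, $Y\mathbf g$ is an $N$-dimensional Gaussian vector with bounded covariance. So (15) shows that $\|\Sigma'-\Sigma\|$ has conditional $L^q$ norm $O(1/D)$ for each fixed $q$.

**One batch.** Let $\tau=D^{-1/2}$. Suppose a batch starts at $\Sigma_0$ with $\|\Sigma_0\|\le\sigma$, where $\sigma\in[1/4,1]$. Stop the process if $\|\Sigma\|$ exceeds 4.

The sum of the norms of the $\sqrt D$ stopped increments has $L^q$ norm $O(D^{-1/2})$. By Burkholder's inequality, applied entrywise, the martingale part of their sum has $L^q$ norm $O(D^{-3/4})$. By Markov's inequality, except with probability $O(D^{-q/8})$, the first quantity is at most $D^{-1/4}$ and the second has norm at most $D^{-5/8}$.

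On this event, the process is not stopped and stays within $D^{-1/4}$ of $\Sigma_0$. By (19), its value $\Sigma_1$ at the end of the batch satisfies
$$\Sigma_1\preceq\Sigma_0+\tau\Psi(\Sigma_0)+o(\tau)I. \tag{20}$$

Write $\Gamma=\Gamma(\Sigma_0)$. Since $\mathbf b_e^T\Sigma_0\mathbf b_e\le2\sigma$, we have $h\mu e^{-\sigma}\overline L\preceq\Gamma\preceq I$. Also,
$$\Sigma_0-\tau(\Gamma\Sigma_0+\Sigma_0\Gamma)\preceq(I-\tau\Gamma)\Sigma_0(I-\tau\Gamma)\preceq\sigma(I-\tau\Gamma)^2\preceq\sigma(I-\tau\Gamma).$$
It follows that
$$\Sigma_0+\tau\Psi(\Sigma_0)\preceq\sigma I-\tau h\Big(\mu\sigma e^{-\sigma}-\frac{13}6dh\Big)\overline L .$$
Both the contraction and the noise are multiples of $\overline L$ here. This is why the exponent loses no network-dependent factor.

For $\sigma\in[1/4,1]$, we have $\frac{13}6dh\le\frac{13}{480}<\frac12\mu\sigma e^{-\sigma}$. Also $h\mu\lambda/(2e)>\gamma/3100$. Since $\Sigma_1\mathbf 1=0$, it suffices to evaluate (20) on unit vectors orthogonal to $\mathbf 1$. For large $D$ this gives
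$$\|\Sigma_1\|\le\sigma\big(1-\gamma\tau/3200\big). \tag{21}$$

**All stages.** The total number of batches is polynomial in $D$. Choose $q$ so large that their exceptional probabilities sum to $O(D^{-2})$.

The first stage starts with $\|\Sigma\|\le1$. Apply (21) repeatedly, replacing $\sigma$ by $\max\{1/4,\,\sigma(1-\gamma\tau/3200)\}$ after each batch. After $\lceil3200(\ln4)/(\gamma\tau)\rceil$ batches, $\|\Sigma\|\le1/4$. Doubling $f$ multiplies $\Sigma$ by four, so the next stage again starts with $\|\Sigma\|\le1$.

After the last stage, $2\pi\,2^{M-1}D\,\|Z'\|\le1/2$, which is the required bound. ∎
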